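\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\DeclareMathOperator{\LCS}{LCS}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dL}{d_{\mathsf{L}}}
\newcommand{\kC}{k_{\mathsf{C}}}
\newcommand{\kR}{k_{\mathsf{R}}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{Completeness of Johnson-like Counting for Insertions and Deletions over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson-like bounds for list decoding of insertions and deletions are proved by composing alignments and counting the positions that survive. This argument forgets the order of the symbols. We show that, asymptotically and over unbounded alphabets, it loses nothing. The scaled matrices of pairwise longest common subsequence lengths of $m$ words have the same closure as the matrices obtained by composing arbitrary matchings between unordered sets. This region is the intersection of an explicit sequence of linear programming relaxations, and the $D$-th relaxation has normalized error at most $(\ln D)/D$ for all $D\geq3$ and all $m$. Restricting the alphabet to $q$ letters adds an error of at most $2/(q+1)$. For $m\geq7$, no finite set of linear inequalities describes the region. As an application, we determine the asymptotic worst-case list size, again over unbounded alphabets, when the decoder has several received words that are far from each other. In contrast to the Hamming metric, it equals the list size for a single received word. For binary codes with equally many insertions and deletions, the list decoding radius is unchanged to first order, even with exponentially many received words.
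\end{abstract}

\section{Introduction}\label{sec:intro}
Codes that correct insertions and deletions have been studied since the work of Levenshtein~\cite{Lev66}. Their minimum distance settles unique decoding. List decoding, and decoding from several reads of one stored sequence, depend on the joint distances of many words. To know what a minimum distance guarantees in these settings, one has to know which patterns of Levenshtein distances can occur.

In the Hamming metric, the basic restriction beyond the triangle inequality is the Johnson bound~\cite{Joh62}. Wachter-Zeh~\cite{WZ18} began the search for its analogue in the Levenshtein metric. Her method is to fix an optimal alignment of every listed codeword with the received word, to compose these alignments, and to count positions in two ways. Hayashi and Yasunaga~\cite{HY20} found a flaw in one step and obtained a corrected bound by the same method. Liu, Tjuawinata and Xing~\cite{LTX22} refined the count for fixed list sizes. Yang~\cite{Yang26} bounded the list size by the size of a constant-weight code and showed that this is tight for sufficiently large alphabets.

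All these results concern a single received word. Once the alignments are composed, their proofs never use that an alignment preserves order. One could therefore expect the order to impose further inequalities on more complicated configurations. In the Hamming metric, the list of all valid inequalities is finite for each number of words, because distances add over coordinates. The Levenshtein metric has no such decomposition, and it is not evident that the validity of an inequality can be tested at all, even approximately.

This paper determines all inequalities that hold regardless of the alphabet. We record a family of words by the lengths of their pairwise longest common subsequences, which keeps insertions and deletions separate. Our results are asymptotic, i.e., they allow an error $o(n)$ for words of length $O(n)$.
\begin{itemize}
\item A matrix is attained by words over some alphabet if and only if it is attained by composing arbitrary matchings between unordered sets (Theorem~\ref{thm:main}). Counting along walks of at most $D\geq 3$ alignments is a linear program. It describes the attainable matrices up to $(\ln D)/D$ times the largest length, for any number of words.
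\item Over $q$ letters, every such matrix is attained up to $2/(q+1)$ times the largest length, and the order $1/q$ is optimal. For words of equal length, an affine copy of the entire region is attained for every $q\geq2$ (Theorem~\ref{thm:alphabet}).
\item Already for seven words, infinitely many linear inequalities are needed (Theorem~\ref{thm:infinite}).
\item Over unbounded alphabets, we find the exact condition under which $L$ codewords can all be close to each of $N$ mutually distant received words (Theorem~\ref{thm:reads}). Additional received words never shorten the worst-case list. Theorem~\ref{thm:rate} gives versions for fixed alphabets with exponentially large $L$ and $N$.
\end{itemize}

The last item concerns the list version~\cite{YB19} of the sequence reconstruction problem~\cite{Lev01}. In the Hamming metric, distant received words do help, and they can be used to decode Reed--Solomon codes beyond the Johnson radius~\cite{SCKY24}.

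Earlier work on distance patterns comes mainly from the theory of embeddings. Hamming space embeds into edit distance at constant rate~\cite{BDG25}. Particular configurations that are far from every Hamming space were found in~\cite{ADGIR03,KN06,OAI26}. We are not aware of an earlier description of all configurations. Our proof uses several known ideas. That cyclic shifts are cheap and can be nested is exploited in~\cite{KN06,AKO10,OAI26}, and our tagged segments are close to the tagged rows of~\cite{OAI26}. We need this device for non-abelian groups and with vanishing loss. Edge vectors modulo two are used as in the homology covers of~\cite{AGS12}. Consistent statistics of trees are turned into finite structures as in~\cite{Bow03,Ele10}.

Section~\ref{sec:prelim} defines matching systems and the linear programs. Section~\ref{sec:main} proves the characterization. Section~\ref{sec:discussion} treats fixed alphabets and the number of inequalities, and Section~\ref{sec:reads} gives the application to list decoding.

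\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Definitions}
An \emph{alignment} of two words is an increasing partial injection between their positions that joins equal letters. The largest size of an alignment of $\vec u$ and $\vec v$ is $\LCS(\vec u,\vec v)$, and their Levenshtein distance is
$$\dL(\vec u,\vec v)=|\vec u|+|\vec v|-2\LCS(\vec u,\vec v).$$
A code of length $n$ and minimum distance $d$ has \emph{relative distance} $d/(2n)$. A \emph{factor} is a subsequence of consecutive symbols. We write $[a,b]$ for a range of integers.

Let $X$ be a finite index set. The \emph{LCS matrix} of words $(\vec w_x)_{x\in X}$ has entries $M(x,y)=\LCS(\vec w_x,\vec w_y)$. Its diagonal holds the lengths.

\begin{definition}[Attainable Region]
The region $\cM(X)$ is the closure of the set of positive multiples of LCS matrices, taken over all finite alphabets. The region $\cM_q(X)$ is defined likewise with an alphabet of size $q$.
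\end{definition}

Concatenating words over disjoint alphabets adds their LCS matrices. Hence $\cM(X)$ is a closed convex cone, and it is determined by the homogeneous linear inequalities that hold for all words.

\subsection{Matching Systems}
A \emph{walk} of length $k\geq0$ is a sequence $x_0x_1\cdots x_k$ in $X$ with $x_{i+1}\neq x_i$ and $x_{i+2}\neq x_i$. Other repetitions are allowed.

\begin{definition}[Matching System]
A matching system consists of finite sets $\Omega_x$, $x\in X$, and partial injections $\varphi_{xy}$ from $\Omega_x$ to $\Omega_y$, $x\neq y$, with $\varphi_{yx}=\varphi_{xy}^{-1}$. A point of $\Omega_{x_0}$ \emph{survives} the walk $x_0\cdots x_k$ if $\varphi_{x_{k-1}x_k}\circ\dots\circ\varphi_{x_0x_1}$ is defined on it. The \emph{mass} of a walk is the number of points that survive it. The \emph{composition matrix} has as its entry $C(x,y)$ the largest mass of a walk from $x$ to $y$.
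\end{definition}

The matrix $C$ is symmetric and $C(x,x)=|\Omega_x|$. The sets $\Omega_x$ carry neither letters nor an order.

\subsection{The Linear Programs}
Fix $D\geq1$. A \emph{profile} at $x$ is a nonempty set $T$ of walks from $x$, of length at most $D$, that is closed under taking prefixes. Suppose that $xy\in T$. The \emph{view of $T$ across $xy$} is the pair $(P,Q)$ defined as follows. The set $P$ consists of the walks in $T$ of length at most $D-1$ that do not begin with $xy$. The set $Q$ consists of the walks in $T$ that begin with $xy$, each with its first vertex removed.

\begin{definition}[Counting Cone]
The cone $\cK_D(X)$ consists of the symmetric matrices $M$ for which there are reals $f_x(T)\geq0$, one for each $x$ and each profile $T$ at $x$, such that:
\begin{enumerate}
\item[(K1)] $\sum_T f_x(T)=M(x,x)$.
\item[(K2)] $\sum_{T\ni W}f_x(T)\leq M(x,y)$ for every walk $W$ of length at most $D$ from $x$ to $y\neq x$, with equality for $W=xy$.
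\item[(K3)] For all $x\neq y$ and all $P,Q$, the sum of $f_x$ over the profiles with view $(P,Q)$ across $xy$ equals the sum of $f_y$ over the profiles with view $(Q,P)$ across $yx$.
\end{enumerate}
\end{definition}

These are finitely many homogeneous linear constraints with integer coefficients. Thus $\cK_D(X)$ is a closed polyhedral cone, and rational solutions $(M,f)$ are dense among all solutions. The counts in~\cite{HY20,LTX22,Yang26} use walks of length two, from a codeword through the received word to another codeword.

\subsection{Alignments of Concatenations}
To \emph{tag} a word by $i$ means to replace each letter $\sigma$ by $(\sigma,i)$.

\begin{lemma}[Segments and Blocks]\label{lem:blocks}
\begin{enumerate}
\item[(a)] Let two words consist of $S$ segments each, where segment $i$ is tagged by $i\bmod R$. Then an alignment joins at most $(1+1/R)S$ pairs of segments.
\item[(b)] Let two words consist of blocks of length $\ell$, labeled by the letters of $\vec u$ and $\vec v$, respectively. Then an alignment has at most $\ell\cdot\LCS(\vec u,\vec v)$ matches between blocks with equal labels.
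\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) List the joined pairs $(i,j)$ from left to right. Both coordinates are nondecreasing, and $i\equiv j\pmod R$. From one pair to the next, either $i$ increases, which happens at most $S-1$ times, or $j$ increases by at least $R$, which happens at most $S/R$ times.

(b) The joined pairs of equally labeled blocks form a bipartite graph with no two crossing edges. Every matching in this graph is therefore an alignment of $\vec u$ and $\vec v$. By K\H{o}nig's theorem, at most $\LCS(\vec u,\vec v)$ blocks cover all its edges. Each block takes part in at most $\ell$ matches.
\end{IEEEproof}

\section{Characterization of the Attainable Region}\label{sec:main}
\begin{theorem}[Main Theorem: Completeness of Counting]\label{thm:main}
For every finite set $X$, the following sets are equal:
\begin{enumerate}
\item[(i)] the region $\cM(X)$;
\item[(ii)] the closure of the set of positive multiples of composition matrices;
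\item[(iii)] the intersection $\bigcap_{D\geq1}\cK_D(X)$.
\end{enumerate}
Moreover, let $D\geq3$ and let $M\in\cK_D(X)$ have diagonal entries at most $1$. Then some $M'\in\cM(X)$ has the same diagonal and satisfies
\begin{equation}\label{eq:rate}
|M'(x,y)-M(x,y)|\leq\frac{\ln D}{D}\qquad\text{for all }x,y\in X.
\end{equation}
\end{theorem}

The proof has three steps. First, we show that an optimal alignment can carry out a maximization over any finite symmetry group. Second, we write every composition matrix as such a maximum. Third, we build matching systems from solutions of the linear programs.

To handle unequal lengths, we temporarily allow a \emph{blank} symbol. It is never matched, not even with another blank, and tagging leaves it blank.

\begin{definition}[Realizable Function]\label{def:real}
Let $Y$ be finite, and let $A$ be a symmetric function on $Y\times Y$ with values between $0$ and $1$. We call $A$ realizable if for every $\eta>0$ there are words $(\vec w_p)_{p\in Y}$ of a common length $n\geq1$, possibly with blanks, such that for all $p,p'\in Y$:
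\begin{enumerate}
\item[(R1)] $\LCS(\vec w_p,\vec w_{p'})\leq(A(p,p')+\eta)n$.
\item[(R2)] One can delete equally many symbols, at most $\eta n$, from each of $\vec w_p$ and $\vec w_{p'}$, so that the remaining words have the same non-blank letter in at least $(A(p,p')-\eta)n$ coordinates.
\end{enumerate}
\end{definition}

Limits of realizable functions are realizable. So are averages, by concatenating suitable numbers of copies over disjoint alphabets.

\begin{lemma}[Maximum over a Group]\label{lem:group}
Let $A$ be realizable, and let $\Gamma$ be a group of permutations of $Y$ with $A(gp,gp')=A(p,p')$ for all $g\in\Gamma$ and $p,p'\in Y$. Then
$$A^*(p,p')\triangleq\max_{g\in\Gamma}A(gp,p')$$
is realizable. If $A$ needs no blanks, then neither does $A^*$.
\end{lemma}
\begin{IEEEproof}
Let $B$ be any realizable $\Gamma$-invariant function, and let $g\in\Gamma$ have order $h$. We first show that the symmetric function
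$$B^g(p,p')\triangleq\max_{0\leq t<h}B(g^tp,p')$$
is realizable. Take words $\vec w_p$ of length $n$ for $B$ with error $\eta\leq1$, and let $R$ be large. The new word for $p$ has $S=hR^2$ segments. For $i\in[0,S-1]$, segment $i$ is $\vec w_{g^{\lfloor i/R\rfloor}p}$ tagged by $i\bmod R$.

By invariance, $B(g^ap,g^bp')=B(g^{a-b}p,p')\leq B^g(p,p')$. Hence every pair of segments contributes at most $(B^g(p,p')+\eta)n$ matches. Lemma~\ref{lem:blocks}(a) gives (R1) with error $\eta+2/R$.

For (R2), let $t$ attain the maximum in $B^g(p,p')$. Delete the first $tR$ segments of the word for $p$ and the last $tR$ segments of the word for $p'$. This removes less than a fraction $1/R$ of each. Opposite segments now have equal tags and are of the form $\vec w_{g^{t+j}p}$ and $\vec w_{g^jp'}$. Applying (R2) in each such pair gives (R2) for $B^g$ with error $\eta+1/R$.

To pass from cyclic subgroups to $\Gamma$, define
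$$A_0=A,\qquad A_{j+1}=\frac1{|\Gamma|}\sum_{g\in\Gamma}A_j^{\,g}.$$
For an invariant $B$ and $k\in\Gamma$, we have $B^g(kp,kp')=B^{k^{-1}gk}(p,p')$. By induction, every $A_j$ is therefore invariant and realizable. Since $A^*(gp,p')=A^*(p,p')$, induction also gives $A\leq A_j\leq A_j^{\,g}\leq A^*$.

Fix $p,p'$ and let $g_0$ attain the maximum in $A^*(p,p')$. Then
$$A_j^{\,g_0}(p,p')\geq A_j(g_0p,p')\geq A(g_0p,p')=A^*(p,p').$$
All other terms of the average are at least $A_j(p,p')$, so
$$0\leq A^*-A_{j+1}\leq\Big(1-\frac1{|\Gamma|}\Big)(A^*-A_j).$$
Thus $A^*$ is the limit of the $A_j$. No step has introduced blanks.
\end{IEEEproof}

\begin{lemma}[From Matchings to Words]\label{lem:words}
Let a matching system have composition matrix $C$, and let $s=\max_x|\Omega_x|\geq1$. Then $C/s$ is realizable. If all $\Omega_x$ have size $s$, no blanks are needed.
\end{lemma}
\begin{IEEEproof}
Regard each $\Omega_x$ as a subset of $\Omega=[1,s]$. Extend the maps $\varphi_{xy}$ to permutations $\pi_{xy}$ of $\Omega$ with $\pi_{yx}=\pi_{xy}^{-1}$. Let $H$ be the graph with vertex set $V=X\times\Sym(\Omega)$ and edge set
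$$F=\big\{\{(x,\pi),(y,\pi_{xy}\pi)\}:x\neq y,\ \pi\in\Sym(\Omega)\big\}.$$
For $\omega\in\Omega$, call such an edge \emph{$\omega$-open} if $\varphi_{xy}$ is defined at $\pi(\omega)$. This condition is the same from both ends of the edge. Let $F_\omega$ be the set of edges that are not $\omega$-open.

A walk $W$ from $x$ has a unique lift to $H$ from each vertex $(x,\pi)$. All edges of the lift are $\omega$-open exactly when $\pi(\omega)$ survives $W$, provided $W$ has positive length. The number of such $\omega$ is thus the mass of $W$. Conversely, every path in $H$ is the lift of a walk.

Let $e_v\in\mathbb F_2^V$ be the unit vector of $v$, and let $\partial:\mathbb F_2^F\to\mathbb F_2^V$ be the linear map that sends an edge $\{v,v'\}$ to $e_v+e_{v'}$. Put $Y=V\times\mathbb F_2^F$, and let $Y_x$ be the set of $(v,\mu)\in Y$ with $v$ of the form $(x,\pi)$. To $p=(v,\mu)\in Y_x$ we assign a word of length $s$. Its symbol in position $\omega$ is blank if $\pi(\omega)\notin\Omega_x$. Otherwise it is the letter
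\begin{equation}\label{eq:letter}
\big(\omega,\ \partial\mu+e_v,\ \mu|_{F_\omega}\big).
\end{equation}
Let $A(p,p')$ be the fraction of positions in which the words of $p$ and $p'$ have the same non-blank letter. Since a letter records its position, these words realize $A$ without error. Also $A(p,p)=|\Omega_x|/s$ for $p\in Y_x$. We claim that for $x\neq y$,
\begin{equation}\label{eq:max}
\max_{p\in Y_x,\ p'\in Y_y}A(p,p')=C(x,y)/s.
\end{equation}

Suppose that the words of $(v,\mu)$ and $(v',\mu')$ agree somewhere. Then $\partial(\mu+\mu')=e_v+e_{v'}$. So $v$ and $v'$ are the only vertices of odd degree in the support of $\mu+\mu'$, and this support contains a path from $v$ to $v'$. Fix one such path. Agreement in position $\omega$ forces $\mu+\mu'$ to vanish on $F_\omega$, so the path is $\omega$-open. This holds for at most $C(x,y)$ values of $\omega$.

For the reverse inequality, lift a walk of mass $C(x,y)$. Let $v,v'$ be the ends of the lift, let $\mu=0$, and let $\mu'$ be the sum of its edges modulo two. Whenever the lift is $\omega$-open, the two symbols in position $\omega$ are non-blank and equal. This proves~\eqref{eq:max}.

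It remains to find the group. A translation $(v,\mu)\mapsto(v,\mu+\mu_0)$ relabels the letters~\eqref{eq:letter} bijectively in each position, so it preserves $A$. For $\rho\in\Sym(\Omega)$, the map $(x,\pi)\mapsto(x,\pi\rho)$ is an automorphism of $H$, and so it acts on $Y$. The image of an edge is $\omega$-open exactly when the edge is $\rho(\omega)$-open, and the blanks are permuted in the same way. Hence the images of $p,p'$ agree at $\omega$ exactly when $p,p'$ agree at $\rho(\omega)$, and $A$ is again preserved.

These two kinds of maps generate a group $\Gamma$ whose orbits are the sets $Y_x$. Apply Lemma~\ref{lem:group} and keep one point of each orbit. By~\eqref{eq:max} and invariance, the restriction of $A^*$ equals $C/s$ off the diagonal. On the diagonal, $A^*(p,p)=A(p,p)=|\Omega_x|/s$.
\end{IEEEproof}

\begin{lemma}[From Counts to Matchings]\label{lem:counts}
Let nonnegative integers $f_x(T)$ satisfy (K3). Then there is a matching system in which every walk $W$ from $x$ of length at most $D$ has mass $\sum_{T\ni W}f_x(T)$.
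\end{lemma}
\begin{IEEEproof}
Let $\Omega_x$ contain $f_x(T)$ points labeled $T$, for each $T$. For each unordered pair $\{x,y\}$ and all $P,Q$, match the points of $\Omega_x$ with view $(P,Q)$ across $xy$ bijectively with the points of $\Omega_y$ with view $(Q,P)$ across $yx$. This is possible by (K3).

We show by induction on the length of $W$ that a point labeled $T$ survives $W$ if and only if $W\in T$. This is clear for length zero. Let $W$ begin with $xy$, and let $W'$ be $W$ without its first vertex. If $xy\notin T$, the point is unmatched and $W\notin T$. Otherwise, let $T$ have view $(P,Q)$, and let $T'$ be the label of the partner in $\Omega_y$. The walk $W'$ has length at most $D-1$ and does not begin with $yx$. Therefore
$$W\in T\iff W'\in Q\iff W'\in T',$$
and the induction hypothesis applies to the partner.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
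Given words $(\vec w_x)$, let $\Omega_x$ be the set of positions of $\vec w_x$, and choose one optimal alignment for each unordered pair. A composition of alignments is an alignment. Hence the composition matrix of this system is the LCS matrix, and (i) is contained in (ii). The converse follows from Lemma~\ref{lem:words} by erasing the blanks.

In the same system, let $f_x(T)$ count the positions of $\vec w_x$ for which $T$ is the set of survived walks of length at most $D$. Then (K1) and (K2) hold. Two matched positions have reversed views, which gives (K3). Since $\cK_D(X)$ is a closed cone, (i) is contained in (iii).

It remains to prove~\eqref{eq:rate}, which also shows that (iii) is contained in (i). First let $(M,f)$ be a rational solution of (K1)--(K3), and let $\lambda f$ be integral for an integer $\lambda>0$. Lemma~\ref{lem:counts} gives a system whose walks of length at most $D$ obey the bounds $\lambda M$. Longer walks are not yet controlled, so we thin the system.

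Fix a rational $0<\theta<1$. Mark every walk from $x$ of length in $[1,D]$ independently with probability $1-\theta$. The walks all of whose prefixes of positive length are marked form a random profile. Let $f'_x$ be its distribution. Conditioned on $xy$ being marked, the two parts of the view are independent, and each has the same distribution whether it is seen from $x$ or from $y$. So $f'$ satisfies (K3). By Lemma~\ref{lem:counts}, there is a second system, with sets of a common size $\lambda'$, in which every walk of length $k\leq D$ has mass $(1-\theta)^k\lambda'$.

Take the Cartesian product of the two systems. Masses multiply, and a walk longer than $D$ has at most the mass of its prefix of length $D$. Let $M'$ be the composition matrix of the product, divided by $\lambda\lambda'$. Then $M'\in\cM(X)$ has the same diagonal as $M$, and for $x\neq y$,
$$(1-\theta)M(x,y)\leq M'(x,y)\leq\max\{M(x,y),\,e^{-\theta D}M(x,x)\}.$$
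Since $M(x,y)\leq M(x,x)$, the error is at most $\max\{\theta,e^{-\theta D}\}$ times the largest diagonal entry. Finally, approximate a given solution by rational ones, let $\theta$ tend to $(\ln D)/D$, and take a convergent subsequence of the matrices $M'$. As $1/D\leq(\ln D)/D$ for $D\geq3$, this proves~\eqref{eq:rate}.
\end{IEEEproof}

\begin{corollary}[Every Inequality Has a Counting Proof]
The inequality $\sum_{x,y}c_{xy}\LCS(\vec w_x,\vec w_y)\geq0$ holds for all words over all alphabets if and only if, for every $D\geq3$,
$$\sum_{x,y}c_{xy}M(x,y)\geq-\frac{\ln D}{D}\sum_{x,y}|c_{xy}|$$
holds for all $M\in\cK_D(X)$ with diagonal entries at most $1$. In particular, the minimum of a rational linear function over the matrices in $\cM(X)$ with diagonal entries at most $1$ can be computed to any prescribed additive accuracy.
\end{corollary}

By linear programming duality, the second inequality is a linear combination of (K1)--(K3), nonnegativity and the bound on the lengths. It is thus a double-counting proof. The required depth $D$ depends only on the accuracy and not on the number of words.

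\section{Discussion of the Characterization}\label{sec:discussion}
\subsection{Fixed Alphabets}
Let $\gamma_q$ be the Chv\'atal--Sankoff constant~\cite{CS75}, i.e., the limit of $\mathbb E\LCS/n$ for two independent uniform $q$-ary words of length $n$. By superadditivity, this limit is also the supremum over $n$. We have $\gamma_q\geq1/q$, and $\gamma_2<0.8263$ by~\cite{Lue09}.

For a map $E$ from letters to words, $E(\vec u)$ is obtained by applying $E$ to each letter of $\vec u$. Part (a) of the next lemma is essentially due to Bukh, Guruswami and H\aa stad~\cite{BGH17} and uses the words of Bukh and Ma~\cite{BM14}. Part (b) is a variant of the usual reduction by an inner code, cf.~\cite{BDGK24}, in which we keep track of the exact constant.

\begin{lemma}[Inner Codes]\label{lem:inner}
Let $\Sigma$ be a finite alphabet, $q\geq2$ and $\eta>0$. For each of the following statements, there is a map $E$ from $\Sigma$ to $q$-ary words of some length $\ell$ that satisfies it.
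\begin{enumerate}
\item[(a)] For all words $\vec u,\vec v$ over $\Sigma$, the difference $\LCS(E(\vec u),E(\vec v))/\ell-\LCS(\vec u,\vec v)$ lies between $0$ and $\big(\frac1{q+1}+\eta\big)(|\vec u|+|\vec v|)$.
\item[(b)] $\LCS(E(\sigma),E(\sigma'))\geq(\gamma_q-\eta)\ell$ for all $\sigma,\sigma'\in\Sigma$. Further, for all $n$ and all $\vec u,\vec v\in\Sigma^n$,
$$\frac{\LCS(E(\vec u),E(\vec v))}{\ell}\leq(\gamma_q+\eta)n+(1-\gamma_q)\LCS(\vec u,\vec v).$$
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $\Sigma=[1,s]$, let $K\geq1/\eta$ be an integer, and put $\ell=qK^s$. The word $E(\sigma)$ cycles through the $q$ letters in runs of length $K^\sigma$. The lower bound is clear.

For $\sigma>\sigma'$, consider a factor of $E(\sigma)$ of length $\alpha$ and a factor of $E(\sigma')$ of length $\beta$. The first has at most $\ell/K^\sigma$ runs. A run that is matched into an interval of length $\beta'$ of the second contributes at most $\beta'/q+K^{\sigma'}$ matches. So an alignment of the two factors has size at most
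$$\min\{\alpha,\ \beta/q+\ell/K\}\leq\frac{\alpha+\beta}{q+1}+\frac{\ell}{K}.$$
An alignment of $E(\vec u)$ and $E(\vec v)$ joins at most $|\vec u|+|\vec v|$ pairs of blocks, and different pairs occupy disjoint factors. Sum the displayed bound over the pairs with different labels, and use Lemma~\ref{lem:blocks}(b) for the others.

(b) Write $\gamma=\gamma_q$ and fix an integer $R\geq\max\{2q+1,2/\eta\}$. For each label $\xi\in\Sigma\times[1,R]$, draw an independent uniform word $e(\xi)$ of length $b$, called a \emph{piece}. Put $E(\sigma)=e(\sigma,1)\cdots e(\sigma,R)$ and $\ell=Rb$.

Independent uniform words of lengths $b$ and $b'$ have expected LCS at most $\gamma(b+b')/2$. Indeed, concatenating such a pair with a pair of lengths $b'$ and $b$ gives two words of length $b+b'$. By the bounded differences inequality and a union bound over $O(b^2)$ events, for large $b$ we can fix the pieces so that any two have LCS at least $(\gamma-\eta)b$, and so that
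\begin{equation}\label{eq:piece}
\LCS(e(\xi),\vec w)\leq\gamma(b+|\vec w|)/2+\eta b/2
\end{equation}
whenever $\vec w$ is a factor of $e(\xi_1)\cdots e(\xi_j)$, with $j\leq2q+1$ and $\xi,\xi_1,\dots,\xi_j$ distinct. The first claim follows. Since $\gamma\geq1/q$, inequality~\eqref{eq:piece} also holds for every $\vec w$ of length at least $2qb$.

An optimal alignment cuts $E(\vec v)$ into consecutive factors $\vec w_1,\dots,\vec w_{nR}$ such that piece $i$ of $E(\vec u)$ is matched into $\vec w_i$. Call $i$ \emph{special} if $\vec w_i$ overlaps a piece of $E(\vec v)$ with the same label as piece $i$, and choose such a piece as its partner. If $i$ is not special, then~\eqref{eq:piece} applies, because any $2q+1$ consecutive pieces have distinct labels. If $i$ is special, it contributes at most
$$\min\{b,|\vec w_i|\}\leq\gamma(b+|\vec w_i|)/2+(1-\gamma)b.$$

The position of the partner is nondecreasing in $i$, and two indices with the same partner differ by at least $R$. So at most $n$ special indices share their partner with the preceding special index. The others form an alignment of the two label sequences. For each of the $R$ values of the second label coordinate, it has at most $\LCS(\vec u,\vec v)$ matches. Hence there are at most $R\LCS(\vec u,\vec v)+n$ special indices. Summing over $i$ proves the second claim.
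\end{IEEEproof}

\begin{theorem}[Fixed Alphabets]\label{thm:alphabet}
Let $q\geq2$ and $M\in\cM(X)$.
\begin{enumerate}
\item[(a)] Some $M'\in\cM_q(X)$ has the same diagonal and satisfies
$$0\leq M'(x,y)-M(x,y)\leq\frac{M(x,x)+M(y,y)}{q+1}.$$
\item[(b)] If all diagonal entries of $M$ are $1$, then the matrix with entries $\gamma_q+(1-\gamma_q)M(x,y)$ belongs to $\cM_q(X)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (a) follows from Lemma~\ref{lem:inner}(a) by taking a convergent subsequence. For (b), approximate $M$ by scaled composition matrices. Adding a vanishing fraction of unmatched points makes the sets $\Omega_x$ equal in size. Lemma~\ref{lem:words} then gives words without blanks that satisfy (R1) and (R2) for $M$ with error $\eta$. Encode them by Lemma~\ref{lem:inner}(b). The upper bound on the LCS follows from (R1). For the lower bound, align the blocks that remain after the deletions in (R2) one by one. Equal letters contribute $\ell$ and the others at least $(\gamma_q-\eta)\ell$. Both bounds are $\gamma_q+(1-\gamma_q)M(x,y)+O(\eta)$ after normalization.
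\end{IEEEproof}

The order $1/q$ in (a) cannot be improved. The identity matrix lies in $\cM(X)$. However, if $|X|>q$, then two of any $|X|$ words of length $n$ share a most frequent letter and have LCS at least $n/q$. We do not determine $\cM_q(X)$ exactly for fixed $q$.

\subsection{Infinitely Many Inequalities}
For a fixed number of words, one might hope that some finite level $\cK_D(X)$ is exact. This is false. The situation resembles that of information inequalities~\cite{Mat07}.

\begin{theorem}[Seven Words]\label{thm:infinite}
If $|X|\geq7$, then $\cM(X)$ is not polyhedral. In particular, $\cM(X)\neq\cK_D(X)$ for every $D$.
\end{theorem}
\begin{IEEEproof}
Projections of polyhedral cones are polyhedral, so let $X=\{y_1,y_2,y_3,x_1,x_2,z_1,z_2\}$. Let $\mathcal P$ be the set of pairs $(\varepsilon,\mu)$ for which some $M\in\cM(X)$ satisfies
\begin{align*}
&M(y_i,y_i)=1,\quad M(y_i,y_j)=1-\varepsilon &&(i\neq j),\\
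&M(x_s,y_i)-M(x_s,y_j)=\varepsilon &&(i\leq s<j),\\
&M(z_s,y_j)-M(z_s,y_i)=\varepsilon &&(i\leq s<j),\\
&M(x_s,z_{s'})\leq\mu &&(s,s'\in[1,2]).
\end{align*}
If $\cM(X)$ were polyhedral, then so would be $\mathcal P$. We show that $\mu\geq\varepsilon^2/24$ on $\mathcal P$, while $\mathcal P$ contains points with $\varepsilon>0$, $\varepsilon\to0$ and $\mu/\varepsilon\to0$. No lower boundary with finitely many linear pieces has both properties.

In a matching system, let $U_{ij}$ be the set of points of $\Omega_{y_i}$ that are not matched to $\Omega_{y_j}$. Orient the three matchings as $y_1\to y_2\to y_3\to y_1$. They split the points into directed cycles and directed paths, possibly of one point. The paths begin in $U_{13}\cup U_{21}\cup U_{32}$ and end in $U_{12}\cup U_{23}\cup U_{31}$.

\emph{Lower bound.} Let $\varepsilon>0$. Take words with LCS matrix $nM+o(n)$, together with optimal alignments. Each $U_{ij}$ has $\varepsilon n+o(n)$ points. Let $i<j$. Of the $M(x_i,y_i)n+o(n)$ positions of $y_i$ that are matched to $x_i$, at most $M(x_i,y_j)n+o(n)$ are also matched to $y_j$. Hence all but $o(n)$ points of $U_{ij}$ are matched to $x_i$. Likewise, all but $o(n)$ points of $U_{ji}$ are matched to $z_i$.

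Up to $o(n)$, there are $3\varepsilon n$ paths, of which $2\varepsilon n$ begin in $U_{21}\cup U_{32}$ and $2\varepsilon n$ end in $U_{12}\cup U_{23}$. So at least $\varepsilon n-o(n)$ paths do both, with their first point matched to the corresponding $z_s$ and their last point matched to the corresponding $x_{s'}$. There are $3n+o(n)$ points in total, so at least $\varepsilon n/2-o(n)$ of these paths have at most $6/\varepsilon$ points. Sort them by their first word and their number of points into at most $12/\varepsilon$ classes. All paths of a class follow the same walk from some $z_s$ to some $x_{s'}$, so a class has at most $\mu n+o(n)$ members. This gives $\mu\geq\varepsilon^2/24$.

\emph{Construction.} Fix $t\geq1$. For each $i\in[1,3]$ and $j\in[2,t+1]$, take a directed path with $3j$ points that begins in $\Omega_{y_i}$. Then each $\Omega_{y_i}$ has $n=3t(t+3)/2$ points, each $U_{ij}$ has $t$ points, and $C(y_i,y_j)=n-t$. Put
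\begin{align*}
\Omega_{x_1}&=U_{13}\cup U_{12},&\Omega_{x_2}&=U_{13}\cup\varphi_{y_2y_1}(U_{23}),\\
\Omega_{z_2}&=U_{31}\cup U_{32},&\Omega_{z_1}&=U_{31}\cup\varphi_{y_2y_3}(U_{21}).
\end{align*}
Match the sets $\Omega_{x_s}$ into $\Omega_{y_1}$, and the sets $\Omega_{z_s}$ into $\Omega_{y_3}$, by inclusion. All remaining matchings are empty.

A walk of positive mass runs around the triangle in one direction. Following its first two steps on the triangle shows that the entries of $C$ against $(y_1,y_2,y_3)$ are
\begin{align*}
x_1&:(2t,t,t),&x_2&:(2t,2t,t),\\
z_1&:(t,2t,2t),&z_2&:(t,t,2t).
\end{align*}
A path with $3j$ points contains at most one point of $\Omega_{x_s}$ and at most one point of $\Omega_{z_{s'}}$. If it contains both, they are $3j-1$ or $3j-2$ steps apart. A walk from $x_s$ to $z_{s'}$ therefore determines $j$, and its mass is at most $3$. By Theorem~\ref{thm:main}, $(t/n,3/n)\in\mathcal P$. Letting $t\to\infty$ finishes the proof.
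\end{IEEEproof}

\section{List Decoding from Several Received Words}\label{sec:reads}
Suppose that the decoder has $N$ received words, all close to the transmitted codeword and pairwise far apart. It has to list the codewords that are close to all of them.

In the Hamming metric, this extra information is valuable. Let $L$ codewords have pairwise relative distance at least $\delta$, let the received words have pairwise relative distance at least $\rho$, and let all distances between the two groups be at most $\tau$. In each coordinate, the squared Euclidean distance between the letter distributions of the two groups is nonnegative. Summing over the coordinates gives
\begin{equation}\label{eq:hamming}
\delta(1-1/L)+\rho(1-1/N)\leq2\tau.
\end{equation}
Thus two received words at distance $\rho=2\tau$ give a bounded list for every $\tau<\delta$. For small $\delta$, this is about twice the Johnson radius.

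We now turn to insertions and deletions. After $\tau_{\mathsf D}n$ deletions and $\tau_{\mathsf I}n$ insertions, a received word has length $\nu n$ and shares a subsequence of length $an$ with the codeword, where
$$a=1-\tau_{\mathsf D},\qquad\nu=1-\tau_{\mathsf D}+\tau_{\mathsf I}.$$
Fix $0<a\leq\min\{1,\nu\}$ and $\kC,\kR\geq0$. Call $(L,N)$ \emph{feasible} if some matrix $M\in\cM(\{c_1,\dots,c_L,r_1,\dots,r_N\})$ satisfies
\begin{gather*}
M(c_i,c_i)=1,\quad M(r_j,r_j)=\nu,\quad M(c_i,r_j)\geq a,\\
M(c_i,c_{i'})\leq\kC,\quad M(r_j,r_{j'})\leq\kR
\end{gather*}
for all $i,j$ and all $i'\neq i$, $j'\neq j$. Up to $o(n)$, this says that a code of relative distance $1-\kC$ has $L$ codewords that are consistent with each of $N$ received words, no two of which share a subsequence longer than $\kR n$.

For $0\leq p\leq1$, put $J_1(p)=0$ and, for $L\geq2$,
$$J_L(p)\triangleq\frac{s(2pL-s-1)}{L(L-1)},\qquad s=\lfloor pL\rfloor.$$
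This is the minimum of $\mathbb E[Z(Z-1)]/(L(L-1))$ over integer random variables $Z$ of mean $pL$, because $(Z-s)(Z-s-1)\geq0$ with equality on $\{s,s+1\}$. The function $J_L$ is continuous, and a binomial $Z$ shows that $J_L(p)\leq p^2$.

\begin{theorem}[Exact Bound for Several Received Words]\label{thm:reads}
For all $L,N\geq1$, the pair $(L,N)$ is feasible if and only if
$$\kC\geq\nu J_L(a/\nu)\qquad\text{and}\qquad\kR\geq J_N(a).$$
\end{theorem}
\begin{IEEEproof}
Align each codeword optimally with one received word $r$, and let $Z$ count the codewords matched to a given position of $r$. Summing $Z(Z-1)\geq2sZ-s(s+1)$ over the positions gives
$$\sum_{i\neq i'}M(c_i,c_{i'})\geq2s\sum_iM(c_i,r)-s(s+1)M(r,r)$$
for every integer $s\geq0$. This inequality is linear, so it holds on $\cM$. The choice $s=\lfloor La/\nu\rfloor$ yields the first condition. Exchanging the roles of codewords and received words yields the second.

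For the converse, by continuity and closedness it suffices to attain both bounds with equality for rational $a$ and $\nu$. Choose $n$ divisible by all denominators that occur below. Let each $\Omega_{r_j}$ have $\nu n$ points, labeled by subsets of $[1,L]$ of sizes $s$ and $s+1$. Subsets of the same size occur equally often, and the mean size is $La/\nu$. Then $an$ labels contain a given $i$, and $\nu J_L(a/\nu)n$ labels contain a given pair. In the same way, let each $\Omega_{c_i}$ have $n$ points, labeled by subsets of $[1,N]$ of mean size $Na$.

Match the $an$ points of $\Omega_{c_i}$ whose label contains $j$ bijectively with the $an$ points of $\Omega_{r_j}$ whose label contains $i$. All other matchings are empty. Then $C(c_i,r_j)=an$. A walk of positive mass between two codewords begins with $c_ir_jc_{i'}$ for some $i'\neq i$, and this prefix has mass $\nu J_L(a/\nu)n$. Hence all entries of $C$ between distinct codewords have this value. Likewise, all entries between distinct received words equal $J_N(a)n$. By Theorem~\ref{thm:main}, $C/n\in\cM$.
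\end{IEEEproof}

For $N=1$, this is the familiar count at one received word, cf.~\cite{HY20,Yang26}. The content of the theorem is that the two conditions do not interact. The second one is needed for even a single codeword to produce such received words. Whenever it holds, the feasible list sizes are exactly those for $N=1$.

The bound of~\cite{HY20} gives a list of constant size for one received word if $\kC<a^2/\nu$. We finally show that slightly beyond this threshold, both the list and the number of received words can be exponential over a fixed alphabet.

\begin{theorem}[Exponentially Many Words]\label{thm:rate}
Let $q\geq2$, $\eta>0$ and $0<a\leq\min\{1,\nu\}$. There is $\kappa>0$ such that, for infinitely many $n$, there are two families $(\vec c_i)$ and $(\vec r_i)$ of at least $2^{\kappa n}$ $q$-ary words with the following properties. The $\vec c_i$ have length $n$, the $\vec r_i$ have a common length within $\eta n$ of $\nu n$, and for all $i,j$ and all $i'\neq i$,
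\begin{align*}
\LCS(\vec c_i,\vec r_j)&\geq(a-\eta)n,\\
\LCS(\vec c_i,\vec c_{i'})&\leq\big(a^2/\nu+\tfrac2{q+1}+\eta\big)n,\\
\LCS(\vec r_i,\vec r_{i'})&\leq\big(a^2+\tfrac{2\nu}{q+1}+\eta\big)n.
\end{align*}
If $\nu=1$, one can instead give all words length $n$, replace the first bound by $(\gamma_q+(1-\gamma_q)a-\eta)n$, and replace the other two by $(\gamma_q+(1-\gamma_q)a^2+\eta)n$.
\end{theorem}
\begin{IEEEproof}
We may assume that $a$ and $\nu$ are rational. Let $\zeta>0$ be small, and choose integers $L,R$ with $L^\zeta\geq8$ and $R\geq1/\zeta$. Apply Lemma~\ref{lem:words} to the system in the proof of Theorem~\ref{thm:reads} with $N=L$. Erase the blanks, and pad the words of each kind to a common length. We obtain $L$ codewords of some length $n_0$ and $L$ received words of length $(\nu+O(\zeta))n_0$. Up to $O(\zeta)n_0$, their LCS is at least $an_0$ between the two kinds, at most $a^2n_0/\nu$ between codewords, and at most $a^2n_0$ between received words.

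A word in $[1,L]^t$ has LCS at least $\zeta t$ with at most $4^tL^{(1-\zeta)t}\leq L^t/2^t$ words of $[1,L]^t$. A greedy choice therefore gives $2^t$ outer words with pairwise LCS below $\zeta t$. For each outer word, replace every letter $\sigma$ by a block of $R$ copies of the $\sigma$-th codeword, tagged by $0,\dots,R-1$. This gives the first family. The received words give the second family in the same way.

Aligning segment by segment shows that members of different families have LCS at least $(a-O(\zeta))tRn_0$. Now consider two members of the first family. By Lemma~\ref{lem:blocks}(b), blocks with equal labels contribute at most $\zeta tRn_0$ matches. By Lemma~\ref{lem:blocks}(a), the other matches lie in at most $(1+\zeta)tR$ pairs of segments, and each pair contributes at most $(a^2/\nu+O(\zeta))n_0$. The second family is bounded in the same way.

The alphabet does not depend on $t$. Hence Lemma~\ref{lem:inner}(a) multiplies the length by a constant only, and the first claim follows for small $\zeta$. If $\nu=1$, there are no blanks and no padding, and (R2) holds segment by segment between the two families. The second claim then follows from Lemma~\ref{lem:inner}(b), as in the proof of Theorem~\ref{thm:alphabet}(b).
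\end{IEEEproof}

\begin{example}[Binary Codes]
Let $0<\tau<0.17$. Apply the last part of Theorem~\ref{thm:rate} with $q=2$ and with $(1-\gamma_2)(1-a)$ slightly below $\tau$. Since $1/(1-\gamma_2)<6$, we obtain two binary codes of positive rate, each of relative distance at least $2\tau-6\tau^2$. Every word of the first can be turned into every word of the second by at most $\tau n$ deletions and $\tau n$ insertions.

On the other hand, by~\cite{HY20}, any relative distance above $2\tau-\tau^2$ already gives a list of constant size for a single received word. So exponentially many received words, pairwise almost as far apart as the triangle inequality allows, lower the required relative distance by at most $5\tau^2$. By~\eqref{eq:hamming}, nothing comparable is possible in the Hamming metric.
\end{example}

The constructions in this paper show existence only. The words from Lemma~\ref{lem:words} are very long, and the rate $\kappa$ in Theorem~\ref{thm:rate} is positive but very small.

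\begin{thebibliography}{99}
\bibitem{ADGIR03} A.~Andoni, M.~Deza, A.~Gupta, P.~Indyk, and S.~Raskhodnikova, ``Lower bounds for embedding edit distance into normed spaces,'' in \emph{Proc. SODA}, 2003.
\bibitem{AKO10} A.~Andoni, R.~Krauthgamer, and K.~Onak, ``Polylogarithmic approximation for edit distance and the asymmetric query complexity,'' in \emph{Proc. FOCS}, 2010.
\bibitem{AGS12} G.~Arzhantseva, E.~Guentner, and J.~\v{S}pakula, ``Coarse non-amenability and coarse embeddings,'' \emph{Geom. Funct. Anal.}, vol.~22, 2012.
\bibitem{BDG25} S.~Bhattacharya, S.~Dey, E.~Goldenberg, M.~Habib, B.~Haeupler, Karthik C.~S., and M.~Kouck\'y, ``Constant rate isometric embeddings of Hamming metric into edit metric,'' arXiv:2504.03605, 2025.
\bibitem{BDGK24} S.~Bhattacharya, S.~Dey, E.~Goldenberg, and M.~Kouck\'y, ``Many flavors of edit distance,'' arXiv:2410.09877, 2024.
\bibitem{Bow03} L.~Bowen, ``Periodicity and circle packings of the hyperbolic plane,'' \emph{Geom. Dedicata}, vol.~102, 2003.
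\bibitem{BGH17} B.~Bukh, V.~Guruswami, and J.~H\aa stad, ``An improved bound on the fraction of correctable deletions,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{BM14} B.~Bukh and J.~Ma, ``Longest common subsequences in sets of words,'' \emph{SIAM J. Discrete Math.}, vol.~28, 2014.
\bibitem{CS75} V.~Chv\'atal and D.~Sankoff, ``Longest common subsequences of two random sequences,'' \emph{J. Appl. Probab.}, vol.~12, 1975.
\bibitem{Ele10} G.~Elek, ``On the limit of large girth graph sequences,'' \emph{Combinatorica}, vol.~30, 2010.
\bibitem{HY20} T.~Hayashi and K.~Yasunaga, ``On the list decodability of insertions and deletions,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1805.06091.
\bibitem{Joh62} S.~M. Johnson, ``A new upper bound for error-correcting codes,'' \emph{IRE Trans. Inf. Theory}, vol.~8, 1962.
\bibitem{KN06} S.~Khot and A.~Naor, ``Nonembeddability theorems via Fourier analysis,'' \emph{Math. Ann.}, vol.~334, 2006.
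\bibitem{Lev66} V.~I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, vol.~10, 1966.
\bibitem{Lev01} V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{LTX22} S.~Liu, I.~Tjuawinata, and C.~Xing, ``A lower bound on the list-decodability of insdel codes,'' arXiv:2211.06606, 2022.
\bibitem{Lue09} G.~S. Lueker, ``Improved bounds on the average length of longest common subsequences,'' \emph{J. ACM}, vol.~56, 2009.
\bibitem{Mat07} F.~Mat\'u\v{s}, ``Infinitely many information inequalities,'' in \emph{Proc. ISIT}, 2007.
\bibitem{OAI26} OpenAI, ``Finite-circle obstructions, binary codes, and histogram embeddings for edit distance,'' preprint, Sep. 2026, \url{github.com/openai/math}.
\bibitem{SCKY24} S.~Singhvi, R.~Con, H.~M. Kiah, and E.~Yaakobi, ``An optimal sequence reconstruction algorithm for Reed--Solomon codes,'' in \emph{Proc. ISIT}, 2024.
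\bibitem{WZ18} A.~Wachter-Zeh, ``List decoding of insertions and deletions,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1701.02612.
\bibitem{YB19} E.~Yaakobi and J.~Bruck, ``On the uncertainty of information retrieval in associative memories,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Yang26} Y.~Yang, ``Improved Johnson-type bounds for insertion-deletion codes,'' arXiv:2605.25090, 2026.
\end{thebibliography}

\end{document}
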